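\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\title{Deterministic Identification over Fast Fading Channels: The Energy Threshold, and the Low-SNR Rate--Reliability Function for Noncoherent Zero-Mean Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
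Saving energy is one of the main reasons to replace message transmission by identification. We study how many identities a given energy supports on a Gaussian channel with i.i.d.\ scalar or matrix fading of finite second moment. For fixed error probabilities we find a sharp energy threshold, both with and without side information at the receiver. Above the threshold, the size of an optimal deterministic identification code is exponential in the length $n$. Below it, the size is at most polynomial. More precisely, outside a countable set of values of the type II error, it is $\Theta(n^\kappa)$ for an integer $\kappa$ that we characterize, and pulse-position Reed--Solomon codes attain this order. For zero-mean fading without side information, which includes Rayleigh fading, the threshold is infinite. For these channels we determine the complete rate--reliability function at low signal-to-noise ratio. If the energy $E$ tends to infinity, $E/n\to0$, and the errors are $e^{-\alpha E}$ and $e^{-\beta E}$ with fixed $\alpha,\beta>0$, then the logarithm of the optimal size is $(R(\alpha,\beta)+o(1))E\ln(n/E)$, where $R$ is given by a single-letter formula.
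\end{abstract}

\section{Introduction}\label{sec:intro}

A device that waits for a wake-up call or an alarm only has to decide whether one particular message was sent. This is the identification problem of Ahlswede and Dueck~\cite{AD}. Its version without randomization at the encoder, deterministic identification (DI), goes back to JaJa~\cite{JaJa}.

DI over fading channels was introduced in~\cite{SPBD}, where it was shown that at constant power the optimal code size grows as $n^{Cn}$. Vorobyev, Deppe, and Boche~\cite{VDB} proved $1/4\le C\le1/2$ for a wide class of fading laws with side information and gave efficient codes. They also obtained the lower bound for fast fading without side information when the fading has nonzero mean, and asked what happens for zero mean. Slow fading without side information was treated in~\cite{Li}. Recently Colomer, Deppe, Boche, and Winter proved $C=1/2$ for the Gaussian channel~\cite{CDBWopt}; see also~\cite{HB}. They achieved the rate $1/2$ on every channel whose output laws contain a continuous curve~\cite{CDBWber}, and this covers zero-mean fading.

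The constant $C$, however, says little about the two practical goals named in~\cite{VDB}, low energy and very high reliability. It does not depend on the power, and the scaling $n^{Cn}$ is lost when the errors are exponentially small~\cite{CDBWrr,CDBWrrg}. For the Gaussian channel the tradeoff between rate and error exponents is known to first order when the exponents tend to zero~\cite{CDBWopt}.

For transmission, the energy-limited regime is the one in which such questions have exact answers. The reliability function of wideband fading channels is classical~\cite{Kennedy,Gallager}, and so is the capacity per unit cost~\cite{Verdu90}. The minimum received energy per bit is $N_0\ln2$ whether or not the receiver knows the fading~\cite{Verdu02}. We develop the corresponding theory for DI. Here side information and the mean of the fading turn out to be decisive.

\subsection{Our contribution}
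All results concern i.i.d.\ fading with a finite second moment.

First, we find the energy threshold of identification for fixed error probabilities. Any fixed energy above it supports exponentially many identities, and any fixed energy below it supports at most polynomially many. Without side information, the threshold is finite exactly when the fading has nonzero mean. So the condition imposed in~\cite{VDB}, which is unnecessary at constant power, is necessary and sufficient at constant energy.

Second, below the threshold we determine the optimal code size up to a constant factor, for all but countably many values of the type II error. It is an integer power of the length.

Third, for zero-mean fading without side information we find the exact first-order tradeoff between code size, energy, and the two error exponents as the signal-to-noise ratio (SNR) tends to zero. It holds for every pair of positive exponents per unit energy.

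The main work is in the upper bounds. The packing arguments of~\cite{SPBD,VDB,CDBWrr,CDBWrrg} compare two codewords at a time. We instead find a codeword that has to be distinguished from many mixtures of other codewords. Each mixture reproduces some of its pulses and hides the remaining pulses in the noise.

Several tools are borrowed. Reed--Solomon codes were combined with pulse positions by Kautz and Singleton~\cite{KS} and, for randomized identification, by Verd\'u and Wei~\cite{VW}. That unlimited bandwidth makes the Gaussian identification capacity infinite was shown by Burnashev~\cite{Burnashev}. Our counting follows the sunflower method~\cite{ER,DEF} and its version for spread families~\cite{ALWZ,KZ}. The tilting argument follows~\cite{SGB}, and our verifier is a relative of Huber's robust test~\cite{Huber}.

\subsection{Outline}
Section~\ref{sec:defs} introduces the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:constr} gives the construction and a rearrangement lemma. Fixed energy is treated in Section~\ref{sec:fixed} and the rate--reliability function in Section~\ref{sec:rr}. Section~\ref{sec:concl} lists open questions.

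\section{Notations and definitions}\label{sec:defs}

Logarithms are natural, $[n]=\{1,\dots,n\}$, $|x|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function. The symbol $\norm{\cdot}$ denotes the operator norm of a matrix and the $L^2$ norm of a function. We write $D(P\|Q)$ for the relative entropy, $d_{TV}$ for the total variation distance, and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $d_H^2/2\le d_{TV}\le d_H$, and that $d_{TV}$ and $d_H^2$ are subadditive over products. A \emph{test} is a measurable function $\varphi$ with values in $[0,1]$, and $P(\varphi)$ is its mean under $P$.

We consider the fast fading channel
\begin{equation}\label{eq:channel}
y_t=H_tx_t+z_t,\qquad x_t\in\R^{d_1},\quad y_t\in\R^{d_2}.
\end{equation}
The $z_t$ are independent standard normal vectors. The $H_t$ are independent copies of a random matrix $H$, independent of the noise. \emph{Throughout the paper $0<\E\norm{H}^2<\infty$.} The model of~\cite{VDB} is the case $d_1=d_2=1$. Complex fading, multiple antennas, and block fading with a fixed coherence time are also of the form~\eqref{eq:channel}.

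The output in slot $t$ is $(H_t,y_t)$ if the receiver has channel side information (CSI), and $y_t$ otherwise. In both cases $W_x$ is its law for the input $x$. All $W_x$ are equivalent to $W_0$, and $L^2$ norms are taken with respect to $W_0$. For a sequence $\x$ we put $W_\x=\bigotimes_tW_{x_t}$ and call $\sum_t|x_t|^2$ its \emph{energy}.

\begin{definition}
An $(M,n,E,\lambda_1,\lambda_2)$ DI code consists of codewords $\bu^1,\dots,\bu^M$ of length $n$ and energy at most $E$, and decoding regions $\D_1,\dots,\D_M$, such that
\[
W_{\bu^i}(\D_i)\ge1-\lambda_1,\qquad W_{\bu^j}(\D_i)\le\lambda_2\qquad\text{for all } i \text{ and all } j\ne i.
\]
The largest possible $M$ is denoted by $M^*(n,E,\lambda_1,\lambda_2)$.
\end{definition}

We always assume $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$. The output laws are atomless, so by Lyapunov's convexity theorem $M^*$ does not change if tests are allowed in place of regions. Put
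\[
\Delta=\Phi^{-1}(1-\lambda_1)+\Phi^{-1}(1-\lambda_2)>0,\qquad
J=\begin{cases}\max_{|e|=1}\E|He|^2&\text{with CSI},\\ \max_{|e|=1}|(\E H)e|^2&\text{without CSI}.\end{cases}
\]

The next definition involves neither a codebook nor the length $n$. For $\x=(x_1,\dots,x_w)$ and $K\subset[w]$, let $\x_K$ be obtained from $\x$ by replacing the entries outside $K$ with zero.

\begin{definition}
A finite input sequence $\x$, called a pulse train, is \emph{$(k,\lambda_1,\lambda_2)$-robust} if some test $\varphi$ satisfies
\[
W_\x(\varphi)\ge1-\lambda_1,\qquad W_{\x_K}(\varphi)\le\lambda_2\quad\text{for all }K\text{ with }|K|<k.
\]
Let $\kappa(E,\lambda_1,\lambda_2)\in\{0,1,\dots,\infty\}$ be the supremum of the integers $k$ for which such a train of energy at most $E$ exists.
\end{definition}

\section{New Results and Discussion}\label{sec:results}

\subsection{Code Construction}

\begin{proposition}\label{pr:constr}
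Suppose that there is a $(k,\lambda_1,\lambda_2)$-robust train of length $w$ and energy at most $E$, where $k\ge1$. Then for all $n\ge w$
\[
M^*(n,E,\lambda_1,\lambda_2)\ge2^{-w}\lfloor n/w\rfloor^k.
\]
For every prime power $q$ with $w\le q\le n/w$, the train and a Reed--Solomon code give a DI code of size $q^k$.
\end{proposition}

The lower bounds in Theorems~\ref{th:fixed} and~\ref{th:rr} come from this construction.

\subsection{The Energy Threshold}

\begin{theorem}\label{th:threshold}
Fix $E,\lambda_1,\lambda_2$ and let $n\to\infty$. With or without CSI, the following holds.
\begin{enumerate}
\item If $JE>\Delta^2$, then $\ln M^*(n,E,\lambda_1,\lambda_2)=\Theta(n)$.
\item If $JE<\Delta^2$, then $\ln M^*(n,E,\lambda_1,\lambda_2)=O(\ln n)$.
\end{enumerate}
\end{theorem}

Claim~1 is a simple consequence of the existence of many nearly orthogonal signals. The substance is claim~2. It does not follow from pairwise distinguishability even for the Gaussian channel, where nearly orthogonal signals are pairwise distinguishable once $E>\Delta^2/2$.

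For example, let $\lambda_1=\lambda_2=10^{-5}$. With CSI, the threshold is a received energy of about $36.4N_0$, where $N_0/2$ is the noise variance. At $N_0\ln2$ per bit, this is the cost of transmitting about $53$ bits. Any larger energy identifies messages of arbitrarily many bits, with a length proportional to the number of bits. For Rayleigh fading without CSI we have $J=0$, and no fixed energy does this.

\subsection{The Code Size below the Threshold}

\begin{theorem}\label{th:fixed}
Fix $E,\lambda_1,\lambda_2$ with $JE<\Delta^2$, with or without CSI. For every sufficiently small $\delta>0$ the number $\kappa(E,\lambda_1,\lambda_2+\delta)$ is finite, and there are $c,C>0$ such that for all $n$
\[
c\,n^{\kappa(E,\lambda_1,\lambda_2)}\le M^*(n,E,\lambda_1,\lambda_2)\le C\,n^{\kappa(E,\lambda_1,\lambda_2+\delta)}.
\]
In particular, for given $E,\lambda_1$ and all but countably many $\lambda_2$ with $JE<\Delta^2$,
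\[
M^*(n,E,\lambda_1,\lambda_2)=\Theta\big(n^{\kappa(E,\lambda_1,\lambda_2)}\big).
\]
\end{theorem}

The last claim follows from the first because $\kappa$ is integer-valued and nondecreasing in $\lambda_2$. For the Gaussian channel, the Neyman--Pearson lemma with $K=\emptyset$ gives $\kappa=0$ below the threshold, so the number of identities jumps from bounded to exponential. For zero-mean fading without CSI, the theorem applies at every energy, and the trains of Section~\ref{sec:rrlower} show that $\kappa\to\infty$ as $E\to\infty$.

\subsection{Zero-Mean Fading without CSI}

For a law $P$ equivalent to $W_0$ and $a,b>0$, let $\tau^*(P;a,b)$ be the infimum of those $\tau\in[0,1]$ for which there are laws $Q_0,Q_1$ with
\begin{equation}\label{eq:feasible}
D\big(\tau Q_1+(1-\tau)Q_0\,\big\|\,P\big)\le a,\qquad
\tau D(Q_1\|P)+(1-\tau)D(Q_0\|W_0)\le b.
\end{equation}
Define
\begin{equation}\label{eq:R}
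R(\alpha,\beta)=\sup_{x\ne0}\frac{\tau^*(W_x;\alpha|x|^2,\beta|x|^2)}{|x|^2}.
\end{equation}

\begin{theorem}\label{th:rr}
Suppose that $\E H=0$ and the receiver has no CSI. Then $R$ is finite, convex, and continuous on $(0,\infty)^2$, and it is positive when $\alpha$ and $\beta$ are small enough. For all fixed $\alpha,\beta>0$, if $E\to\infty$ and $E/n\to0$, then
\[
\ln M^*\big(n,E,e^{-\alpha E},e^{-\beta E}\big)=\big(R(\alpha,\beta)+o(1)\big)\,E\ln\frac nE.
\]
\end{theorem}

The ratio $E/n$ may tend to zero arbitrarily slowly. Hence the theorem also applies to the usual power constraint $E=An$ with error exponents $\alpha A$ and $\beta A$ per channel use. Letting first $n\to\infty$ and then $A\to0$, the optimal rate is $(R(\alpha,\beta)+o(1))A\ln(1/A)$ nats per channel use. The transmission capacity is only of order $A$.

Formula~\eqref{eq:R} is a counterpart of the formula $\sup_xD(W_x\|W_0)/|x|^2$ for the capacity per unit energy~\cite{Verdu90}. The number $\tau^*$ is the largest fraction of pulses that two codewords can afford to share. In particular, codes with a single nonzero input symbol approach $R$.

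The function $R$ can be computed by a finite-dimensional optimization. For $0<\tau,\rho<1$ and $s\ge0$ put
\begin{equation}\label{eq:G}
\omega=\tau e^{-s/\rho}+(1-\tau)\frac{dW_0}{dP},\qquad Z=\E_P\,\omega^\rho,\qquad
G(\rho,s)=-\ln Z-s\tau-(1-\rho)a-\rho b.
\end{equation}
Section~\ref{sec:rr} shows that $\tau^*(P;a,b)$ is the supremum of those $\tau$ for which $G$ takes a positive value, and is zero if there are none. For complex Rayleigh fading and a pulse with SNR $\gamma$, a change of variables gives
\[
Z=\int_0^1\big(\tau e^{-s/\rho}+(1-\tau)(1+\gamma)u^\gamma\big)^\rho\,du.
\]

\section{Proof of Proposition~\ref{pr:constr} and a Rearrangement Lemma}\label{sec:constr}

\begin{proof}[Proof of Proposition~\ref{pr:constr}]
Since $\lambda_1+\lambda_2<1$, we have $k\le w$. Let $qw\le n$, and take a set of words in $[q]^w$ any two of which agree in fewer than $k$ positions. Form $w$ frames of $q$ slots. The word $(c_1,\dots,c_w)$ is sent by placing $x_t$ in slot $c_t$ of frame $t$ and zeros elsewhere. Its verifier applies $\varphi$ to these $w$ slots. If another word is sent, the verifier observes the law $W_{\x_K}$, where $K$ is the set of agreements. So we have a DI code with the required errors.

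At most $2^wq^{w-k}$ words agree with a given word in $k$ or more positions. A greedy choice therefore gives at least $2^{-w}q^k$ words, and we take $q=\lfloor n/w\rfloor$. For a prime power $q\ge w$, the Reed--Solomon code of dimension $k$ gives $q^k$ words.
\end{proof}

In the upper bounds we will find codewords that imitate \emph{at least} a prescribed set of pulses, with no control over the additional ones. The next lemma shows that this is enough. Given laws $P_1,\dots,P_w$ equivalent to $W_0$, let $P_K$ be the product law with factors $P_t$ for $t\in K$ and $W_0$ for $t\notin K$.

\begin{lemma}\label{lem:shift}
For every test $\varphi$ there is a test $\varphi^*$ such that $P_{[w]}(\varphi^*)=P_{[w]}(\varphi)$, and $P_K(\varphi^*)\le P_S(\varphi)$ whenever $K\subset S\subset[w]$.
\end{lemma}

\begin{proof}
Let $\xi_t$ be the randomized probability integral transform of $-dW_0/dP_t$ under $P_t$. It is uniform on $[0,1]$ under $P_t$, and $dW_0/dP_t=r_t(\xi_t)$ for a nonincreasing function $r_t$. Every density $dP_K/dP_{[w]}$ is a function of $(\xi_1,\dots,\xi_w)$. So replacing $\varphi$ by its conditional expectation given this vector, under $P_{[w]}$, changes no $P_K(\varphi)$. We may thus work on $[0,1]^w$, where $P_K$ has density $\prod_{t\notin K}r_t(\xi_t)$.

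For $t=1,\dots,w$ in turn, replace the test by its nondecreasing rearrangement in $\xi_t$, with the other variables fixed. This keeps the integral against $d\xi_t$. By the Hardy--Littlewood inequality it does not increase the integral against $r_t\,d\xi_t$. Hence $P_{[w]}(\varphi)$ is unchanged and no $P_S(\varphi)$ increases.

Rearrangement preserves pointwise inequalities between functions, so it preserves monotonicity in the variables treated earlier. The final test $\varphi^*$ is therefore nondecreasing in every variable. Chebyshev's integral inequality gives $\int\varphi^*r_t\,d\xi_t\le\int\varphi^*d\xi_t$, and so $P_K(\varphi^*)\le P_S(\varphi^*)\le P_S(\varphi)$. Averaging over the auxiliary randomness turns $\varphi^*$ into a test on the original outputs.
\end{proof}

\section{Proofs of Theorems~\ref{th:threshold} and~\ref{th:fixed}}\label{sec:fixed}

\subsection{Weak inputs}

Let $\ell_x=\ip{Hx}{y}$ with CSI and $\ell_x=\ip{(\E H)x}{y}$ without CSI. This function is linear in $x$, has mean zero under $W_0$, and satisfies $\norm{\ell_x}^2\le J|x|^2$. For a fixed $T>0$, let $V_x$ be the output law when $Hx$ in~\eqref{eq:channel} is replaced by $U=Hx\,\mathbf 1\{|Hx|\le T\}$. Write $dV_x/dW_0=1+f_x$.

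\begin{lemma}\label{lem:local}
For all $x,x'$,
\[
d_H^2(W_x,W_{x'})\le\tfrac14\E\norm{H}^2\,|x-x'|^2,\qquad d_{TV}(W_x,V_x)\le\E\norm{H}^2\,\frac{|x|^2}{T^2},\qquad\norm{f_x}\le C_T|x|.
\]
As $x\to0$, we have $d_{TV}(W_x,V_x)=o(|x|^2)$ and $\norm{f_x-\ell_x}=o(|x|)$.
\end{lemma}

\begin{proof}
Suppose first that there is CSI. Then $d_H^2(W_x,W_{x'})=2\E(1-e^{-|H(x-x')|^2/8})$, which gives the first bound. Both claims about $d_{TV}$ follow from
\[
d_{TV}(W_x,V_x)\le\Prob(|Hx|>T)\le T^{-2}\,\E|Hx-U|^2,
\]
since $\E|Hx-U|^2=o(|x|^2)$ by dominated convergence. Further, $1+f_x=e^{\ip{U}{y}-|U|^2/2}$. Hence $\norm{f_x}^2=\E(e^{|U|^2}-1)\le C_T^2|x|^2$ and
\[
\norm{f_x-\ip{U}{y}}^2=\E\big(e^{|U|^2}-1-|U|^2\big)\le e^{T^2}\E|U|^4=o(|x|^2),
\]
again by dominated convergence. Finally, $\norm{\ip{U}{y}-\ell_x}^2=\E|Hx-U|^2$.

Discarding $H$ does not increase $d_H$ or $d_{TV}$. It replaces $f_x$ and $\ell_x$ by their conditional expectations given $y$, and conditional expectation is a contraction in $L^2$.
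\end{proof}

Put $\Psi_\mu(p)=\Phi(\Phi^{-1}(p)-\mu)$. This is the least acceptance probability under $\mathcal N(0,1)$ of a test that accepts with probability $p$ under $\mathcal N(\mu,1)$. It is jointly continuous in $p\in[0,1]$ and $\mu\ge0$. The next lemma is a standard form of local asymptotic normality~\cite[Chs.~6--7]{vdV}.

\begin{lemma}\label{lem:lan}
Consider a sequence of pairs of finite product laws $P=\bigotimes_t(1+g_t)W_0$ and $Q=\bigotimes_t(1+g'_t)W_0$. Suppose that there are input sequences $\x,\x'$ of bounded energy with
\[
\max_t(|x_t|+|x'_t|)\to0,\qquad\sum_t\big(\norm{g_t-\ell_{x_t}}^2+\norm{g'_t-\ell_{x'_t}}^2\big)\to0.
\]
If $\sum_t\norm{g_t-g'_t}^2\le\mu^2+o(1)$ for a bounded sequence $\mu\ge0$, then $Q(\psi)\ge\Psi_\mu(P(\psi))-o(1)$ uniformly over tests $\psi$.
\end{lemma}

\begin{proof}
Take any sequence of tests. It suffices to treat subsequences along which $P(\psi)$, $\mu$, and the Gram matrix of $(\ell_{x_t})_t$ and $(\ell_{x'_t})_t$ converge. The functions $\ell_x/|x|$ form a bounded set in a finite-dimensional subspace of $L^2$. So the Lindeberg condition holds for the $\ell_{x_t}$, and hence for the $g_t$. Expanding $\ln(1+g_t)$ to second order gives, in probability under the zero input,
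\[
\sum_t\ln(1+g_t)=\sum_t\ell_{x_t}-\tfrac12\sum_t\norm{\ell_{x_t}}^2+o(1),
\]
and likewise for $Q$. By the central limit theorem and Le Cam's third lemma, $\ln(dQ/dP)$ converges in law under $P$ to $\mathcal N(-\nu^2/2,\nu^2)$ with $0\le\nu\le\lim\mu$. For every $c>0$ we have $Q(\psi)\ge cP(\psi)-\E_P(c-dQ/dP)^+$. Passing to the limit and optimizing over $c$ gives the Gaussian Neyman--Pearson bound $\liminf Q(\psi)\ge\Psi_\nu(\lim P(\psi))$. It remains to note that $\Psi_\nu$ decreases in $\nu$.
\end{proof}

We also need a correlation receiver. Let $e$ be a unit vector attaining $J$.

\begin{lemma}\label{lem:corr}
Fix $E_0\ge0$. For every $c\in\{\pm1\}^{n}$ there is a possibly randomized statistic $\Gamma_c$ with the following property. If the input is $x_t=c'_t\sqrt{E_0/n}\,e$ with $c'\in[-1,1]^n$, then the law of $\Gamma_c$ is within $o(1)$ of $\mathcal N(\sqrt{JE_0}\,\ip{c}{c'}/n,\,1)$ in total variation as $n\to\infty$, uniformly in $c$ and $c'$.
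\end{lemma}

\begin{proof}
Let $b_t=H_te$ with CSI and $b_t=(\E H)e$ without CSI. Put
\[
\Gamma_c=\Big(\sum_t|b_t|^2\Big)^{-1/2}\sum_tc_t\ip{b_t}{y_t}.
\]
If all $b_t$ vanish, use an independent standard normal variable instead. This settles the case $J=0$. Given the fading, $\Gamma_c$ is normal with variance one. We have $\E|b_t|^2=\E\ip{b_t}{H_te}=J$, and the weak law of large numbers holds uniformly over weights in $[-1,1]$. So for $J>0$ the conditional mean is $\sqrt{JE_0}\,\ip{c}{c'}/n+o(1)$ in probability.
\end{proof}

\subsection{Mixtures over a sunflower}

The following lemma is the key step. If many inputs have their strong entries in different slots, these entries disappear in a suitable mixture. Moreover, the weak entries of one of the inputs are worth no more than a single Gaussian observation against this mixture.

\begin{lemma}\label{lem:mix}
For all $E,\delta>0$ there are $\eta>0$ and $m\ge2$ with the following property. Let $\bv^1,\dots,\bv^m$ be inputs of a common length and energy at most $E$, and suppose that the sets $A_j=\{t:|v^j_t|>\eta\}$ are pairwise disjoint. Then there are $i\in[m]$ and a nonempty $I\subset[m]\setminus\{i\}$ such that every test $\psi$ satisfies
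\[
\frac1{|I|}\sum_{j\in I}W_{\bv^j}(\psi)\ge\int\Psi_\mu(\psi_i(\y))\,W_0^{\otimes A_i}(d\y)-\delta.
\]
Here $\mu^2=J\sum_{t\notin A_i}|v^i_t|^2$, and $\psi_i(\y)$ is the conditional mean of $\psi$ under $W_{\bv^i}$ given that the outputs in $A_i$ equal $\y$.
\end{lemma}

\begin{proof}
It is enough to show that the conclusion eventually holds along any sequence of instances with $\eta\to0$ and $m\to\infty$. Fix $T$ with $E\,\E\norm{H}^2/T^2\le\delta/2$. By Lemma~\ref{lem:local}, replacing $W$ by $V$ on the left-hand side costs at most $\delta/2$.

The vectors $F_j=(f_{v^j_t})_t$ have norm at most $C_T\sqrt E$ in the Hilbert space $\bigoplus_tL^2(W_0)$. Color each pair of indices by a rounded value of the inner product. By Ramsey's theorem there are sets $I_0\subset[m]$ with $|I_0|\to\infty$, and numbers $c$, such that $\ip{F_j}{F_l}=c+o(1)$ uniformly over distinct $j,l\in I_0$. Let $\bar F=(\bar f_t)_t$ be the average of the $F_j$ over $I_0$. Then, uniformly in $j\in I_0$,
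\begin{equation}\label{eq:gram}
\ip{F_j}{\bar F}=c+o(1),\qquad\norm{\bar F}^2=c+o(1).
\end{equation}
Since the $A_j$ are disjoint, $\max_t\norm{\bar f_t}\le C_T(\eta+\sqrt E/|I_0|)\to0$.

Consider the densities $L_j=\prod_t(1+f_{v^j_t})$ and $\bar L=\prod_t(1+\bar f_t)$. The inner product of two densities $\prod_t(1+g_t)$ and $\prod_t(1+g'_t)$ equals $\prod_t(1+\ip{g_t}{g'_t})$. For the pairs $(L_j,L_l)$ with $j\ne l$, $(L_j,\bar L)$, and $(\bar L,\bar L)$, the numbers $\ip{g_t}{g'_t}$ tend to zero uniformly and have a bounded absolute sum. So all these inner products are $e^c+o(1)$. Also $\norm{L_j}^2\le e^{C_T^2E}$. Expanding the square, we obtain
\begin{equation}\label{eq:mean}
\Big\lVert\frac1{|I_0|}\sum_{j\in I_0}L_j-\bar L\Big\rVert\to0.
\end{equation}

By disjointness, some $i\in I_0$ has $\sum_{t\in A_i}\norm{\bar f_t}^2\le\norm{\bar F}^2/|I_0|\to0$. So deleting the factors with $t\in A_i$ from $\bar L$ changes this law by $o(1)$ in total variation. Together with~\eqref{eq:gram}, the choice of $i$ also gives
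\[
\sum_{t\notin A_i}\norm{f_{v^i_t}-\bar f_t}^2=\sum_{t\notin A_i}\norm{f_{v^i_t}}^2-\norm{\bar F}^2+o(1)\le\mu^2+o(1).
\]

On the slots outside $A_i$ apply Lemma~\ref{lem:lan} with $g_t=f_{v^i_t}$, $g'_t=\bar f_t$, $x_t=v^i_t$, and
\[
x'_t=\frac1{|I_0|}\sum_{j\in I_0}v^j_t\,\mathbf 1\{t\notin A_j\}.
\]
Its hypotheses hold by Lemma~\ref{lem:local}, because the entries in the sets $A_j$ contribute to $\bar F$ a vector of squared norm at most $C_T^2E/|I_0|$. On these slots $W_{\bv^i}$ and $V_{\bv^i}$ differ by $o(1)$ in total variation. Use the resulting inequality for every section $\psi(\y,\cdot)$ and integrate over $\y$. By~\eqref{eq:mean} this proves the claim with $I_0$ in place of $I$ and with error $\delta/2+o(1)$. Passing to $I=I_0\setminus\{i\}$ costs another $o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:fixed}}

The lower bound follows from Proposition~\ref{pr:constr} and $M^*\ge1$.

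We next show that $JE<\Delta^2$ implies $\kappa(E,\lambda_1,\lambda_2)<\infty$. Otherwise there are robust trains with $k\to\infty$. Let $K$ index the $k-1$ largest entries. The other entries satisfy $|x_t|^2\le E/k$. Integrate out the slots in $K$, and apply Lemmas~\ref{lem:local} and~\ref{lem:lan} to the other slots with $g'_t=0$ and $\mu^2=JE$. We get $\lambda_2\ge\Psi_\mu(1-\lambda_1)$, that is, $JE\ge\Delta^2$, a contradiction. The condition $JE<\Delta^2$ persists when $\lambda_2$ is slightly increased.

For the upper bound, fix a small $\delta>0$ and put $k=\kappa(E,\lambda_1,\lambda_2+4\delta)$. We show that every $(M,n,E,\lambda_1,\lambda_2)$ code has $M=O(n^k)$. Take $\eta$ and $m$ from Lemma~\ref{lem:mix}. For each codeword put
\[
A_j=\{t:|u^j_t|>\eta\},\qquad E_j=\sum_{t\notin A_j}|u^j_t|^2,\qquad\mu_j=\sqrt{JE_j}.
\]
Note that $|A_j|\le E/\eta^2$. Let $\x^j$ be the restriction of $\bu^j$ to $A_j$. Let $p_j(\y)$ be the conditional probability of $\D_j$ under $W_{\bu^j}$ given the outputs $\y$ in $A_j$. For $K\subset A_j$, call $j$ \emph{$K$-good} if there is a set $S$ with $K\subset S\subset A_j$ and
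\begin{equation}\label{eq:good}
\int\Psi_{\mu_j}(p_j(\y))\,W_{\x^j_S}(d\y)\le\lambda_2+2\delta.
\end{equation}

We claim that, for a constant $C_0$ independent of $n$ and $K$, at most $C_0$ indices $j$ with $K\subset A_j$ fail to be $K$-good. By the Erd\H os--Rado theorem~\cite{ER}, every sufficiently long list of sets of bounded size contains a sunflower with any prescribed number of members. This is a sublist whose pairwise intersections all equal one set $S$; repeated sets are allowed. The restrictions of the codewords to $S$ lie in a fixed ball of bounded dimension. So if $C_0$ is large and the claim fails, Lemma~\ref{lem:local} and the pigeonhole principle give $m$ indices with the following properties: none is $K$-good, their sets $A_j$ form a sunflower with kernel $S\supset K$, and their output laws on $S$ are within $\delta$ of each other in total variation.

Apply Lemma~\ref{lem:mix} to the restrictions of these codewords to $[n]\setminus S$, obtaining $i$ and $I$. We have $|I|^{-1}\sum_{j\in I}W_{\bu^j}(\D_i)\le\lambda_2$. At a cost of $\delta$, replace the output law of each $\bu^j$ on $S$ by that of $\bu^i$. Then fix the outputs in $S$, apply the lemma to the section of $\D_i$, and integrate. This gives~\eqref{eq:good} for $i$. So $i$ is $K$-good, a contradiction, and the claim is proved.

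Suppose now that $M>C_0\sum_{l\le k}\binom nl$. By the claim, some $j$ is $K$-good for \emph{every} $K\subset A_j$ with $|K|\le k$. Form a train of energy at most $E$ by appending $w'$ copies of $\sqrt{E_j/w'}\,e$ to $\x^j$. On the appended slots compute the statistic $\Gamma$ of Lemma~\ref{lem:corr} with $c=(1,\dots,1)$. As $w'\to\infty$, its law tends to $\mathcal N(\mu_j,1)$ if all appended pulses are present. It tends uniformly to $\mathcal N(0,1)$ if at most $k$ of them are present. Accept if
\[
\Gamma\ge\mu_j-\Phi^{-1}(p_j(\y)).
\]
The full train is accepted with probability $\int p_j\,dW_{\x^j}+o(1)\ge1-\lambda_1-o(1)$. By~\eqref{eq:good}, every set of at most $k$ pulses is contained in a set of pulses that is accepted with probability at most $\lambda_2+2\delta+o(1)$.

Modify the test so that with probability $\delta$ it accepts regardless of the output. For large $w'$ the two bounds become $1-\lambda_1$ and $\lambda_2+4\delta$. By Lemma~\ref{lem:shift} the train is $(k+1,\lambda_1,\lambda_2+4\delta)$-robust. This contradicts the definition of $k$. Hence $M\le C_0\sum_{l\le k}\binom nl$. \qed

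\subsection{Proof of Theorem~\ref{th:threshold}}

Claim~2 is contained in Theorem~\ref{th:fixed}. For claim~1, choose $\gamma>0$ with $(1-\gamma)\sqrt{JE}>\Delta$. By Hoeffding's inequality and a greedy choice, there are at least $e^{\gamma^2n/2}$ vectors in $\{\pm1\}^n$ with pairwise inner products at most $\gamma n$. Send $c$ as $(c_t\sqrt{E/n}\,e)_t$. Its verifier compares $\Gamma_c$ with a threshold strictly between $\gamma\sqrt{JE}+\Phi^{-1}(1-\lambda_2)$ and $\sqrt{JE}-\Phi^{-1}(1-\lambda_1)$. By Lemma~\ref{lem:corr} both error constraints hold for large $n$.

Conversely, the output laws of distinct codewords are at total variation distance at least $1-\lambda_1-\lambda_2$. By Lemma~\ref{lem:local} the codewords are separated by a positive constant. They lie in a ball of radius $\sqrt E$ in $\R^{d_1n}$, so comparing volumes gives $\ln M=O(n)$. \qed

\section{Proof of Theorem~\ref{th:rr}}\label{sec:rr}

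In this section $\E H=0$ and there is no CSI.

\subsection{Properties of $R$}

Let $r_x=dW_0/dW_x$ and $c_0=\E\norm{H}^2/2$. Jensen's inequality gives
\begin{equation}\label{eq:minor}
\frac{dW_x}{dW_0}(y)=\E\,e^{\ip{Hx}{y}-|Hx|^2/2}\ge e^{-c_0|x|^2}.
\end{equation}
Thus $r_x\le2$ for small $x$. Since $\ell_x=0$, Lemma~\ref{lem:local} gives $d_H^2(W_x,W_0)=o(|x|^2)$. Fix $p>1$. On $[0,2]$ the functions $r\ln r-r+1$ and $r^p-1-p(r-1)$ are bounded by constant multiples of $(\sqrt r-1)^2$. Therefore, as $x\to0$,
\begin{equation}\label{eq:small}
D(W_0\|W_x)=o(|x|^2),\qquad\E_{W_x}r_x^p=1+o(|x|^2).
\end{equation}

For small $x$, the choice $\tau=0$, $Q_0=W_0$ shows that the numerator in~\eqref{eq:R} vanishes. It never exceeds one, so $R$ is finite. The left-hand sides of~\eqref{eq:feasible} are convex in the pair of measures $(\tau Q_1,(1-\tau)Q_0)$. Hence the set of feasible triples $(a,b,\tau)$ is convex. It follows that $\tau^*$ and $R$ are convex, and so continuous, on $(0,\infty)^2$. By Pinsker's inequality, \eqref{eq:feasible} implies
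\[
(1-\tau)\,d_{TV}(P,W_0)\le\sqrt{a/2}+\sqrt{b/2}.
\]
Since $W_x\ne W_0$ for some $x$, we get $R(\alpha,\beta)>0$ for small $\alpha,\beta$.

We now relate~\eqref{eq:feasible} to the function $G$ in~\eqref{eq:G}. Fix $P$, $a,b>0$, and $\tau\in(0,1)$. Let $\Pi$ be the law of a pair $(\chi,y)$ in which $\chi$ is Bernoulli with mean $\tau$, and $y$ has law $P$ if $\chi=1$ and $W_0$ if $\chi=0$. For another law $Q$ of $(\chi,y)$, with $y$-marginal $Q_y$, put
\[
D_1=D(Q_y\|P),\qquad D_2=D(Q\|\Pi),\qquad\tau'=Q(\chi=1).
\]

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item If $\tau>\tau^*(P;a,b)$, then $G\le0$ everywhere.
\item Let $0<\varepsilon<1/2$, and suppose that $G\le0$ on $\mathcal B_\varepsilon=[\varepsilon,1-\varepsilon]\times[0,1/\varepsilon]$. Then there is a law $Q$ for which each of $D_1-a$, $D_2-b$, and $\tau'-\tau$ is at most $2\varepsilon(a+b)$. Under $Q$, the variances of $\ln(dQ_y/dP)$ and $\ln(dQ/d\Pi)$ are at most $C_\varepsilon e^{a+b}$, where $C_\varepsilon$ depends only on $\varepsilon$.
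\item If $\tau<\tau^*(P;a,b)$, then $G$ takes a positive value.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the following affine function of $(\rho,s)$:
\[
\mathcal L_Q(\rho,s)=(1-\rho)(D_1-a)+\rho(D_2-b)+s(\tau'-\tau).
\]
The measure $e^{-s\chi/\rho}\Pi$ has $y$-marginal $\omega P$. So the log-sum inequality gives $D_2+s\tau'/\rho\ge D_1-\E_Q\ln\omega$. By the variational formula for relative entropy,
\[
(1-\rho)D_1+\rho D_2+s\tau'\ge D_1-\E_Q\ln\omega^\rho\ge-\ln Z.
\]
Thus $\mathcal L_Q\ge G$ for every $Q$. Substitution shows that equality holds at $(\rho,s)$ for the law
\begin{equation}\label{eq:tilt}
\frac{dQ}{d\Pi}=\frac{e^{-s\chi/\rho}\,\omega^{\rho-1}}Z,\qquad\text{which has}\qquad\frac{dQ_y}{dP}=\frac{\omega^\rho}Z.
\end{equation}

1) The feasible set is convex and contains $(0,0,1)$. Hence~\eqref{eq:feasible} has a solution for the given $\tau$. It defines a law $Q$ with $\tau'=\tau$, $D_1\le a$, and $D_2\le b$. Then $G\le\mathcal L_Q\le0$.

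2) Let $Q$ be the law~\eqref{eq:tilt} at a maximizer of the differentiable function $G$ on $\mathcal B_\varepsilon$. Then $\mathcal L_Q$ is the tangent plane of $G$ at this point. First-order optimality gives $\mathcal L_Q\le\max_{\mathcal B_\varepsilon}G\le0$ on all of $\mathcal B_\varepsilon$. Evaluating at $(\varepsilon,0)$, $(1-\varepsilon,0)$, and $(1/2,1/\varepsilon)$, and using $D_1,D_2\ge0$, gives the three inequalities.

For the variances, $G\le0$ implies $1/Z\le e^{1/\varepsilon+a+b}$. Moreover $s/\rho\le\varepsilon^{-2}$ and $\E_P\,\omega\le1$, and $\omega^\rho\ln^2\omega$ is at most $1+\omega$ times a constant depending on $\varepsilon$. The bounds now follow from~\eqref{eq:tilt}.

3) Otherwise claim~2 applies for every $\varepsilon$. By the chain rule, the conditional laws of $y$ given $\chi$ under $Q$ satisfy~\eqref{eq:feasible} with $(D_1,D_2,\tau')$ in place of $(a,b,\tau)$. Letting $\varepsilon\to0$ and using the continuity of $\tau^*$, we get $\tau^*(P;a,b)\le\tau$.
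\end{proof}

\subsection{The lower bound}\label{sec:rrlower}

There is nothing to prove if $R(\alpha,\beta)=0$. Fix $x\ne0$ and $0<\tau<\tau^*(W_x;\alpha|x|^2,\beta|x|^2)$, and let $P=W_x$. By claim~3 of Lemma~\ref{lem:dual} there are $\rho$, $s$, $a>\alpha|x|^2$, and $b>\beta|x|^2$ with $G(\rho,s)\ge0$. Take the train of $w=\lfloor E/|x|^2\rfloor$ copies of $x$. Accept if
\[
\sum_{t=1}^w\ln\omega(y_t)\le\gamma w,\qquad\text{where }\gamma=\frac{a+\ln Z}\rho.
\]
By Markov's inequality, the full train is rejected with probability at most $Z^we^{-\rho\gamma w}=e^{-aw}$.

Put $Z_1=\E_{W_x}\omega^{\rho-1}$ and $Z_0=\E_{W_0}\omega^{\rho-1}$. Since $\omega^{\rho-1}$ is a decreasing function of $r_x$, we have $Z_0\le Z_1$. The inequality of arithmetic and geometric means gives
\[
Z=\tau e^{-s/\rho}Z_1+(1-\tau)Z_0\ge e^{-s\tau/\rho}Z_1^\tau Z_0^{1-\tau}.
\]
Hence, for $|K|\le\tau w$, the input $\x_K$ is accepted with probability at most
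\[
e^{(1-\rho)\gamma w}Z_1^{|K|}Z_0^{w-|K|}\le\exp\Big(\frac w\rho\big((1-\rho)a+\ln Z+s\tau\big)\Big)\le e^{-bw}.
\]
So for large $E$ the train is $(\lfloor\tau w\rfloor+1,e^{-\alpha E},e^{-\beta E})$-robust. Proposition~\ref{pr:constr} gives
\[
\ln M^*\ge\frac\tau{|x|^2}\,(1-o(1))\,E\ln\frac nE.
\]
It remains to take the supremum over $\tau$ and $x$.

\subsection{Hiding pulses in the noise}

When the number of pulses grows and $n/E$ grows slowly, a mixture of codewords need not be close to noise in total variation. The following weaker property suffices for error exponents. Its proof combines a second moment bound with concentration, as in~\cite{Frieze}.

\begin{lemma}\label{lem:hide}
For all $A,\delta>0$ there are $\theta>0$ and $N_0$ with the following property. Let $N\ge N_0$. Let $\bU$ be a random sequence of vectors in $\R^{d_2}$ with at most $N$ nonzero entries, each of norm at most $A$. Suppose that $\Prob(I\subset\operatorname{supp}\bU)\le2\theta^{|I|}$ for every set $I$ of slots. If $\z$ is independent standard normal noise and $\Prob(\z\in\D)\ge1/2$, then $\Prob(\bU+\z\in\D)\ge e^{-\delta N}$.
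\end{lemma}

\begin{proof}
The density of $\bU+\z$ with respect to the law of $\z$ is $L(\y)=\E\,e^{\ip{\bU}{\y}-|\bU|^2/2}$. Let $\bU'$ be an independent copy of $\bU$, and put $\gamma=\theta e^{A^2}$. Then
\[
\E L(\z)^2=\E\,e^{\ip{\bU}{\bU'}}\le\E\sum_{I\subset\operatorname{supp}\bU\,\cap\,\operatorname{supp}\bU'}e^{A^2|I|}\le2(1+\gamma)^N\le2e^{\gamma N}.
\]
By the Paley--Zygmund inequality, $\Prob(L(\z)\ge1/2)\ge e^{-\gamma N}/8$.

The function $\ln L$ is Lipschitz with constant $A\sqrt N$. So $\ln L(\z)$ deviates from its mean by $v$ or more, in a given direction, with probability at most $e^{-v^2/(2A^2N)}$~\cite[Thm.~5.6]{BLM}. The upper tail gives
\[
\E\ln L(\z)\ge-\ln2-A\sqrt{2N(\gamma N+\ln8)}.
\]
The lower tail gives $\ln L(\z)\ge\E\ln L(\z)-2A\sqrt N$ with probability at least $3/4$. For small $\theta$ and large $N$ we conclude that $L(\z)\ge4e^{-\delta N}$ with probability at least $3/4$. This event meets $\{\z\in\D\}$ in an event of probability at least $1/4$.
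\end{proof}

\subsection{The upper bound}

Fix $0<\delta<\min(\alpha,\beta)/8$ and $R_0>R(\alpha-8\delta,\beta-8\delta)$. Put $k=\lfloor(R_0+2\delta)E\rfloor$. We prove that for large $E$ every $(M,n,E,e^{-\alpha E},e^{-\beta E})$ code with $n\ge k$ satisfies
\begin{equation}\label{eq:goal}
\ln M\le k\ln(n/k)+O(E).
\end{equation}
Since $n/E\to\infty$ and $R$ is continuous, this implies the theorem. All constants below are independent of $n$ and $E$. Fix $0<\varepsilon<1/2$ with $2\varepsilon(\alpha+\beta)\le\delta$.

\emph{Step 1: removing small entries.}
Let $\bu^\circ$ be obtained from a codeword $\bu$ by replacing the entries of norm at most $\eta$ with zero. For any event $\D$, H\"older's inequality gives
\[
W_{\bu^\circ}(\D)\le W_\bu(\D)^{1-1/p}\prod_{t:\,|u_t|\le\eta}\big(\E_{W_{u_t}}r_{u_t}^p\big)^{1/p}.
\]
Choose $p$ large and then, by~\eqref{eq:small}, $\eta$ small. The modified code then has errors at most $e^{-(\alpha-\delta)E}$ and $e^{-(\beta-\delta)E}$. We work with this code from now on. Each codeword has at most $N=E/\eta^2$ nonzero entries, which we call pulses. A pulse $x$ is \emph{strong} if $R_0|x|^2\ge1$ and \emph{moderate} otherwise.

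\emph{Step 2: quantization.}
Let $\zeta>0$. Partition $\R^{d_1}$ into congruent cubic cells of diameter $\xi\le1$. Let $p_z$ be the noise density. For a cell $c$, let $\widehat W_c$ be the law whose density is proportional to the positive function $\E\inf_{x\in c}p_z(y-Hx)$. The integral of this function is at least
\[
\E\int\inf_{|v|\le\xi\norm{H}}p_z(y-v)\,dy,
\]
which does not depend on $c$ and tends to one as $\xi\to0$. So for small $\xi$
\begin{equation}\label{eq:cell}
W_x\ge(1-\zeta)\widehat W_c\qquad\text{for all cells }c\text{ and all }x\in c.
\end{equation}

We choose $\zeta$ so small that $(1-\zeta)^N\ge e^{-\delta E}$ and that, for every moderate pulse $x\in c$,
\begin{equation}\label{eq:Ghat}
G\le0\text{ on }\mathcal B_\varepsilon\quad\text{for}\quad P=\widehat W_c,\quad(\tau,a,b)=(R_0,\alpha-7\delta,\beta-7\delta)\,|x|^2.
\end{equation}
To see that this is possible, note that by claim~1 of Lemma~\ref{lem:dual} the inequality holds for $P=W_x$ with $8\delta$ in place of $7\delta$. In particular, $Z(W_x)\ge e^{-1/\varepsilon-(\alpha+\beta)/R_0}$ on $\mathcal B_\varepsilon$, where
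\[
Z(P)=\int(dP)^{1-\rho}\big(\tau e^{-s/\rho}dP+(1-\tau)dW_0\big)^\rho.
\]
By~\eqref{eq:cell}, $W_x$ is the sum of $(1-\zeta)\widehat W_c$ and a measure of mass $\zeta$. Subadditivity of the two powers and H\"older's inequality give $Z(W_x)\le Z(\widehat W_c)+3\zeta^\varepsilon$. So for small $\zeta$ we have $\ln Z(\widehat W_c)\ge\ln Z(W_x)-\delta\eta^2$. This yields~\eqref{eq:Ghat}, because $|x|>\eta$.

Represent each codeword by the set of pairs (slot, cell) of its pulses. Distinct codewords give distinct sets. Otherwise~\eqref{eq:cell} would imply $1\le e^{\delta E}(e^{-(\alpha-\delta)E}+e^{-(\beta-\delta)E})$, which is false for large $E$.

Index the cells by integer vectors. The index of the cell of a pulse $x$ has $\ell_1$-norm $O(|x|^2)$. Thus the cells of a codeword, or of any part of it, form a list of at most $N$ integer vectors with total $\ell_1$-norm $O(E)$. There are $e^{O(E)}$ such lists. This has two consequences. First, at the cost of a factor $e^{O(E)}$ in $M$, we may assume that all codewords have the same multiset of cells. Second, the total number of sets $K$ with $|K|\le k$ that are contained in some codeword is at most $(n/k)^ke^{O(E)}$.

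\emph{Step 3: spread families.}
Let $B\ge4$ be a large constant. For a family $\F$ of codewords, let $\F(S)$ consist of its members that contain $S$. Call $\F$ \emph{spread with kernel $S$} if $\F=\F(S)$, $|\F|\ge B$, and $|\F(S\cup I)|\le B^{-|I|}|\F|$ for every set $I$ disjoint from $S$.

Every family $\F$ with $|\F|>B^{N+1}$ contains a spread subfamily. Indeed, choose $S$ maximizing $B^{|S|}|\F(S)|$. Then $|\F(S)|\ge B^{-N}|\F|>B$, and maximality gives the other inequalities. If all members of $\F$ contain $K$, then so does $S$.

For each $K$ with $|K|\le k$, start from the codewords containing $K$ and remove such subfamilies until at most $B^{N+1}$ codewords are left. Over all $K$, at most $(n/k)^ke^{O(E)}$ codewords are left. Suppose that~\eqref{eq:goal} fails. Then there is a codeword $\bu$ with the following property: for every set $K$ of at most $k$ of its pulses, $\bu$ belongs to a spread family whose kernel contains $K$.

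Number the pulses of $\bu$ as $x_1,\dots,x_w$. Let $P_t=\widehat W_c$, where $c$ is the cell of $x_t$, and use the notation $P_K$ of Lemma~\ref{lem:shift}.

\emph{Step 4: a robust test.}
Let $\D$ be the decoding region of $\bu$. For outputs $\y$ in the $w$ slots of $\bu$, put $\varphi(\y)=1$ if the section of $\D$ at $\y$ has probability at least $1/2$ under pure noise. Put $\varphi(\y)=0$ otherwise. By~\eqref{eq:cell}, for large $E$,
\begin{equation}\label{eq:one}
P_{[w]}(1-\varphi)\le2e^{\delta E}e^{-(\alpha-\delta)E}\le e^{-(\alpha-3\delta)E}.
\end{equation}

Let $K\subset[w]$ contain all strong pulses and have $|K|\le k$. Take a spread family containing $\bu$ with kernel $S\supset K$, and let $\bu'$ be a uniformly random member. Call the pulses of $\bu'$ outside $S$ its \emph{petal}. All codewords have the same multiset of cells, so each pulse of the petal lies in the cell of a moderate pulse. Hence it has norm at most $A_0=R_0^{-1/2}+1$ and lies in one of $\Lambda$ cells, where $\Lambda$ does not depend on $B$. The petal therefore covers any given set $I$ of slots with probability at most $(\Lambda/B)^{|I|}$.

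By Markov's inequality, with probability at least $1/2$ we have $\bu'\ne\bu$ and at most $4\Lambda N/B$ pulses of the petal fall in slots of $\bu$. Condition on this event. Choose $T$ with $\Prob(\norm{H}\le T)\ge1-\zeta$, and bound the factors of $W_{\bu'}$ from below as follows.
\begin{itemize}
\item For pulses in the kernel use~\eqref{eq:cell}.
\item For petal pulses in slots of $\bu$ use~\eqref{eq:minor}, which replaces them with zero.
\item For the other petal pulses condition on $\norm{H_t}\le T$, at the cost of a factor $1-\zeta$ each.
\end{itemize}
The product of the constants lost is at least $(1-\zeta)^Ne^{-4c_0A_0^2\Lambda N/B}$. For large $B$ this is at least $e^{-2\delta E}$.

After these replacements, the outputs in the slots of $\bu$ have law $P_S$ for every $\bu'$. The remaining outputs are independent of them and have the form $\bU+\z$. For large $B$, the sequence $\bU$ satisfies the hypotheses of Lemma~\ref{lem:hide} with $A=TA_0$ and with $\delta\eta^2$ in place of $\delta$. Applying that lemma to every section of $\D$ with $\varphi(\y)=1$, we obtain
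\[
e^{-(\beta-\delta)E}\ge\E\,W_{\bu'}(\D)\ge e^{-3\delta E}P_S(\varphi).
\]
By Lemma~\ref{lem:shift} there is a single test $\varphi^*$ that satisfies~\eqref{eq:one} and
\begin{equation}\label{eq:two}
P_K(\varphi^*)\le e^{-(\beta-4\delta)E}
\end{equation}
for all $K$ with $|K|\le k$ that contain the strong pulses.

\emph{Step 5: no such test exists.}
We imitate each pulse with a probability proportional to its energy. For a moderate pulse $x_t$, let $\Pi_t$ and $Q_t$ be the laws of $(\chi_t,y_t)$ given by~\eqref{eq:Ghat} and claim~2 of Lemma~\ref{lem:dual}. For a strong pulse, let $\Pi_t=Q_t$ be the law with $\chi_t=1$ and $y_t\sim P_t$. Put $\Pi=\bigotimes_t\Pi_t$, $Q=\bigotimes_tQ_t$, and $K=\{t:\chi_t=1\}$.

Under $Q$, each of
\[
|K|,\qquad\ln\frac{dQ_\y}{dP_{[w]}},\qquad\ln\frac{dQ}{d\Pi}
\]
is a sum of at most $N$ independent terms with bounded variances. Since $\sum_t|x_t|^2\le E$, their means are at most $(R_0+\delta)E$, $(\alpha-6\delta)E$, and $(\beta-6\delta)E$, respectively. Let $\mathcal A$ be the event that none of the three exceeds its bound by more than $\delta E$. By Chebyshev's inequality $Q(\mathcal A)\to1$.

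On $\mathcal A$ we have $|K|\le k$. Under $\Pi$, the set $K$ contains the strong pulses, and the conditional law of $\y$ given $K$ is $P_K$. So~\eqref{eq:one} and~\eqref{eq:two} give
\begin{align*}
Q(\mathcal A)&=Q\big((1-\varphi^*)\mathbf 1_{\mathcal A}\big)+Q\big(\varphi^*\mathbf 1_{\mathcal A}\big)\\
&\le e^{(\alpha-5\delta)E}P_{[w]}(1-\varphi^*)+e^{(\beta-5\delta)E}\,\Pi\big(\varphi^*\mathbf 1\{|K|\le k\}\big)\\
&\le e^{-2\delta E}+e^{-\delta E}.
\end{align*}
This is a contradiction for large $E$. Hence~\eqref{eq:goal} holds, and Theorem~\ref{th:rr} is proved. \qed

\section{Conclusion}\label{sec:concl}

For i.i.d.\ fading with a finite second moment, some fixed energy supports exponentially many identities exactly when the receiver has side information or the fading has nonzero mean. The threshold is $\Delta^2/J$. Below it, the design of a DI code reduces to the detection of one pulse train in the presence of partial copies of it. For zero-mean fading without side information, the same reduction gives the whole rate--reliability function at low SNR.

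Several cases remain open. We have not treated the critical energy $JE=\Delta^2$, and at the exceptional values of $\lambda_2$ the two exponents in Theorem~\ref{th:fixed} may differ. Above the threshold we have found only the order of $\ln M^*$. It would also be useful to extend Theorem~\ref{th:rr} to Rician fading, and all three theorems to fading whose memory grows with the length.

\end{document}
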